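\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Det}{\mathsf{det}}
\newcommand{\Cmp}{\mathsf{cmp}}
\newcommand{\Ess}{\mathcal{E}}
\newcommand{\Act}{\mathsf{act}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\ren}{\mathsf{ren}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Determinising Emerson-Lei Automata:\\
The Optimal Exponent for Every Acceptance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every fixed Emerson-Lei acceptance condition, determinising
$n$-state automata with this condition takes $n^{(w+o(1))n}$ states in the worst
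case. The integer $w$, which we call the width of the condition, is the largest
number of accepting sets of marks, each with a rejecting subset, such that every
union of two or more of them is rejecting. The upper bound comes from a new
determinisation construction. The lower bound allows any Emerson-Lei acceptance
in the resulting automaton, uses an alphabet independent of $n$, and holds even
for non-deterministic automata for the complement. It follows that the worst
exponent among conditions with $k$ marks is exactly
$\binom{k}{\lfloor k/2\rfloor}$. For families of conditions that reject the empty
set of marks we also obtain a dichotomy: $2^{\mathrm{poly}(n,k)}$ states suffice
if and only if the width is polynomial in $k$.
\end{abstract}

\section{Introduction}

An Emerson-Lei automaton may use any Boolean combination of the requirements
``this mark is seen infinitely often'' and ``this mark is seen finitely often''
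as its acceptance condition \cite{EL87,HOA}. Müller and Sickert \cite{MS17} used
this freedom to obtain small deterministic automata from LTL. They closed by
proposing to do the same for determinisation: start from a non-deterministic
Büchi automaton, and look for a small deterministic automaton with a rich
condition. Since then, rich conditions have appeared on the non-deterministic
side as well \cite{ltl3tela,JJBK21}.

The general question is therefore the following. Given an acceptance condition
$\alpha$, how many states does it take to determinise an $n$-state automaton with
condition $\alpha$, if the result may use any condition? For Büchi conditions the
answer is $2^{\Theta(n\log n)}$, while for unrestricted conditions the blow-up is
doubly exponential in the size of the input \cite{SV89}. We identify the property
of $\alpha$ that governs this cost, and we determine the leading term of the
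exponent for every $\alpha$.

\paragraph{Related Work.}
One line of research treats the classical conditions one at a time. Safra
determinised Büchi and Streett automata \cite{Safra88,Safra92}, and his
constructions were refined in \cite{Piterman07,Schewe09}. If the result has to be
a Rabin automaton, tight bounds are known for Büchi \cite{Schewe09,CZ09},
generalised Büchi \cite{SV12} and parity automata \cite{SV14}. Yan \cite{Yan08}
proved a lower bound of about $(0.76n)^n$ for complementing Büchi automata which
applies to all common target conditions, including Muller. Cai, Zhang and Luo
\cite{CZL09} developed multidimensional rankings to bound the complementation of
Rabin automata from below. Cai and Zhang \cite{CZ12} asked whether some type of
$\omega$-automata is considerably harder to determinise than to complement, and
showed that none of the common types is.

A second line of research handles arbitrary conditions by reducing them to
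classical ones. John, Jantsch, Baier and Klüppelholz \cite{JJBK21} pass to
disjunctive normal form and then either build one generalised Büchi automaton, or
determinise several of them and form the product. One can also convert the
condition into a parity condition first \cite{CCFL24}. Complementation of
Emerson-Lei automata is studied in \cite{HLS25,AHLLM26}. To our knowledge, no
earlier result gives matching bounds for each individual condition. A result of
this kind exists for a different resource, the memory needed to win a Muller game
\cite{DJW97}.

\paragraph{Contribution.}
We define the \emph{width} of an acceptance condition
(Definition~\ref{def:width}). Let $\Det_\alpha(n)$ be the number of states needed
in the worst case by a deterministic Emerson-Lei automaton equivalent to an
$n$-state automaton with condition $\alpha$. Let $\Cmp_\alpha(n)$ be the
corresponding number for a non-deterministic Emerson-Lei automaton for the
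complement. Logarithms are binary.

\begin{theorem}\label{thm:main}
Let $\alpha$ be an acceptance condition with $k$ marks and width $w$.
\begin{enumerate}
\item For all $n\geq 1$,
\[\Cmp_\alpha(n)\;\leq\;\Det_\alpha(n)\;\leq\;
2^k\,3^n\,\bigl((4k+1)^k\,n\bigr)^{wn}.\]
The deterministic automaton can be given a Rabin condition or, alternatively, an
Emerson-Lei condition of length polynomial in $n$, $k$ and $w$.
\item For fixed $\alpha$ and $n\to\infty$, both $\log\Det_\alpha(n)$ and
$\log\Cmp_\alpha(n)$ are
\[w\,n\log n\;\pm\;O(n\log\log n).\]
\item If $\alpha$ rejects the empty set of marks, then
$\Cmp_\alpha(n)\geq n^{wn/10}$ for all $n\geq4$.
\end{enumerate}
The lower bounds hold over an alphabet with $2w+3$ letters.
\end{theorem}

So the exponent is always an integer. For a fixed input condition it cannot be
lowered by using a target condition richer than Rabin, nor by settling for a
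non-deterministic complement. This answers the question of \cite{CZ12} for all
fixed Emerson-Lei conditions, up to lower-order terms in the exponent. On the
other hand, the exponent can be far smaller than the one obtained by splitting
the condition. There are conditions of width $2$ that need arbitrarily many
disjuncts when written as a disjunction of Streett conditions
(Section~\ref{sec:eval}).

Several ingredients are known. Our basic component is a history tree
\cite{Schewe09} with the counters of \cite{SV12} and the extra root of
\cite{SV14}. Nesting such components goes back to Safra's construction for Streett
automata \cite{Safra92}; see also \cite{CZ12,SV14}. Switching a component off when
other components make it irrelevant is in the spirit of the enhanced product of
\cite{MS17}. The lower bound uses Yan's pumping argument \cite{Yan08} with several
ranks per state, as in \cite{CZL09}. The new ideas are the width, the nesting of
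each component into the \emph{common refinement} of all components for larger
sets, and the counting argument which shows that this nesting meets the lower
bound.

\section{Preliminaries}

\subsection{Emerson-Lei Automata}

Let $M$ be a set of $k\geq1$ \emph{marks}. An \emph{acceptance condition} $\alpha$
is a Boolean combination of atoms $\Inf(c)$ and $\Fin(c)$ with $c\in M$. A set
$A\subseteq M$ satisfies $\Inf(c)$ if $c\in A$, and $\Fin(c)$ if $c\notin A$. We
call $A$ \emph{accepting} if it satisfies $\alpha$, and \emph{rejecting}
otherwise.

\begin{definition}[TELA]
A transition-based Emerson-Lei automaton (TELA) is a tuple
$\mathcal A=(Q,\Sigma,\Delta,Q_0,\alpha)$ with a finite set of states $Q$, a
finite alphabet $\Sigma$, transitions
$\Delta\subseteq Q\times\Sigma\times2^M\times Q$, initial states $Q_0\subseteq Q$
and an acceptance condition $\alpha$ over $M$. It is deterministic if $|Q_0|=1$
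and there is exactly one transition for each state and letter.
\end{definition}

A run is an infinite sequence of consecutive transitions that starts in $Q_0$. Its
\emph{limit set} consists of the marks that it sees infinitely often. The language
$L(\mathcal A)$ contains the words that have a run with an accepting limit set.
When convenient, we identify a mark with the set of transitions that carry it. A
Rabin condition has the form $\bigvee_{a\in I}(\Fin(E_a)\wedge\Inf(F_a))$, and a
Streett condition is the negation of a Rabin condition.

In the definitions of $\Det_\alpha(n)$ and $\Cmp_\alpha(n)$ the alphabet is
arbitrary, and the resulting automaton may have any marks and any condition.
Negating the condition of a deterministic TELA complements its language. Hence
$\Cmp_\alpha(n)\leq\Det_\alpha(n)$.

\subsection{The Width of an Acceptance Condition}

\begin{definition}[Width]\label{def:width}
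An accepting set is \emph{essential} if it has a rejecting subset. A family of
essential sets is \emph{independent} if the union of any two or more of its
members is rejecting. The \emph{width} of $\alpha$ is the largest size of an
independent family.
\end{definition}

We write $\Ess$ for the family of essential sets and $w$ for the width. Essential
sets are non-empty, and an accepting superset of an essential set is essential.
Every independent family is an antichain with respect to inclusion.

As a running example, let $M=\{1,2,3\}$ and let $\emptyset$, $\{1,2\}$ and
$\{2,3\}$ be the rejecting sets. The other five sets are essential. The family
$\{\{1\},\{2\}\}$ is independent. The antichain $\{\{1\},\{2\},\{3\}\}$ is not,
because $\{1,3\}$ is accepting. The width is $2$.

\section{Construction}

Fix a TELA $\mathcal A=(Q,\Sigma,\Delta,Q_0,\alpha)$ with $n$ states. We first
describe a component that searches for a run with a given essential limit set, and
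a simpler one for all other accepting sets. We then combine the components and
count the states.

\subsection{Essential Sets}

Let $A\in\Ess$, and fix a cyclic order on $A$ and a first element. The component
for $A$ observes a set of states $Z\subseteq Q$ that changes over time. States may
enter this set without having a predecessor in it.

An \emph{address} is a non-empty finite sequence of positive integers. We order
addresses in post-order: $u\leq v$ if $v$ is a prefix of $u$, or if $u$ has the
smaller entry at the first position where they differ. A \emph{shape} is a finite
set $T$ of addresses, called nodes, that is closed under non-empty prefixes and
contains $vj$ whenever it contains $vi$ and $1\leq j<i$. Here $v$ may be the empty
sequence $\epsilon$. For $v\in T\cup\{\epsilon\}$, let $\new(v)=vi$ for the least
$i$ with $vi\notin T$.

\begin{definition}[Forest]
An \emph{$A$-forest on $Z$} is a pair $(\lambda,\kappa)$, where $\lambda$ maps $Z$
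onto a shape $T$ and $\kappa\colon T\to A$. We say that $\lambda(x)$ \emph{hosts}
$x$, and that the node $v$ \emph{awaits} the mark $\kappa(v)$.
\end{definition}

Every node hosts a state, so $|T|\leq|Z|$. There is exactly one forest on the
empty set.

\begin{definition}[Update]
Let $(\lambda,\kappa)$ be an $A$-forest on $Z$ with shape $T$, let
$Z'\subseteq Q$, and let $E\subseteq Z\times2^A\times Z'$ be a set of edges. The
updated forest on $Z'$ is obtained as follows.
\begin{enumerate}
\item An edge $(x,C,y)\in E$ with $\lambda(x)=v$ \emph{offers} $y$ the address
$\new(v)$ if $\kappa(v)\in C$, and the address $v$ otherwise. In addition, every
$y\in Z'$ is offered $\new(\epsilon)$. Let $\lambda_1(y)$ be the least address
offered to $y$.
\item A node $v\in T$ is \emph{full} if it is a proper prefix of some value of
$\lambda_1$ but is not itself a value of $\lambda_1$. It is \emph{collapsed} if it
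is full and has no full proper prefix. Let $\lambda_2(y)$ be the collapsed prefix
of $\lambda_1(y)$ if there is one, and $\lambda_1(y)$ otherwise. Let $T_2$ be the
image of $\lambda_2$. Collapsed nodes now await the next mark in the cyclic order,
the other nodes of $T_2\cap T$ keep their marks, and the nodes of $T_2\setminus T$
await the first mark.
\item Rename each $i_1\dots i_h\in T_2$ to $\ren(i_1\dots i_h)=j_1\dots j_h$, where
$j_s$ is the number of $i\leq i_s$ with $i_1\dots i_{s-1}i\in T_2$. Hosted states
and awaited marks move with their nodes.
\end{enumerate}
An address $v$ is \emph{stable} in this update if $v\in T\cap T_2$ and
$\ren(v)=v$. It is \emph{green} if it is stable and collapsed.
\end{definition}

The set $T_2$ is closed under non-empty prefixes. Indeed, a non-empty proper
prefix $u$ of $\lambda_2(y)$ lies in $T$, and neither $u$ nor any of its prefixes
is full. So $u$ is a value of $\lambda_1$, and step~2 leaves this value unchanged.
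It follows that $\ren$ is a bijection from $T_2$ onto a shape, and the result is an
$A$-forest. The map $\ren$ preserves lengths, preserves and reflects the prefix
relation, and satisfies $\ren(v)\leq v$.

Now consider sets $Z_0,Z_1,\ldots\subseteq Q$, edges
$E_t\subseteq Z_t\times2^A\times Z_{t+1}$, and forests $(\lambda^t,\kappa^t)$ on
$Z_t$, where step $t$ updates the forest on $Z_t$ using $E_t$. A \emph{path} is a
sequence of edges $(x_t,C_t,x_{t+1})\in E_t$, for all $t$ from some time on. An
address is \emph{successful} if it is stable in almost all steps and green in
infinitely many.

\begin{lemma}\label{lem:sound}
If some address is successful, then some path sees every mark of $A$ infinitely
often.
\end{lemma}

\begin{proof}
Let $v$ be successful, and consider only times from which on $v$ is stable. Let
$D_t\neq\emptyset$ be the set of all $x\in Z_t$ such that $v$ is a prefix of
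$\lambda^t(x)$. Take $y\in D_{t+1}$. As $\ren(v)=v$, the node $v$ is a prefix of
$\lambda_2(y)$, and hence of $\lambda_1(y)$, in step $t$. As $v$ belongs to the old
shape, $\lambda_1(y)$ was offered by an edge $(x,C,y)$ with $x\in D_t$. Fix one
such edge as the parent edge of $y$. By König's lemma there is a path
$(x_t,C_t,x_{t+1})_t$ that consists of parent edges.

Let $s<s'$ be consecutive steps in which $v$ is green. At time $s+1$ the node $v$
hosts all of $D_{s+1}$. Let $t\in[s+1,s']$ be maximal with $\lambda^t(x_t)=v$. Then
$\lambda_1(x_{t+1})\neq v$ in step $t$. For $t=s'$ this holds because $v$ is full.
For $t<s'$ it holds because otherwise $\lambda^{t+1}(x_{t+1})=v$. So the parent edge
offered $\new(v)$, which means that $\kappa^t(v)\in C_t$. The mark awaited by $v$
is constant on $[s+1,s']$ and advances cyclically in every green step. Hence the
path sees all marks of $A$ infinitely often.
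\end{proof}

\begin{lemma}\label{lem:settle}
Suppose that no address is successful. Then for every path $(x_t,C_t,x_{t+1})_t$
there are an address $v$ and a mark $c\in A$ such that, for almost all $t$,
\[\lambda^t(x_t)=v,\qquad\kappa^t(v)=c,\qquad c\notin C_t.\]
\end{lemma}

\begin{proof}
Let $a_t=\lambda^t(x_t)$, and let $b_t$ be the value $\lambda_1(x_{t+1})$ in step
$t$. Then $b_t\leq a_t$, and $a_{t+1}$ is obtained by renaming a prefix of $b_t$.
Let $h=\liminf_t|a_t|$, so that $1\leq h\leq n$. For large $t$ both $a_t$ and $b_t$
have length at least $h$. Their prefixes $a_t'$ and $b_t'$ of length $h$ satisfy
\[a'_{t+1}=\ren(b'_t)\leq b'_t\leq a'_t.\]
Only finitely many addresses occur in shapes with at most $n$ nodes. So eventually
$a'_t=b'_t=v$ for a fixed $v$, and then $v$ is stable. Since $v$ is not successful,
it is eventually never collapsed, and it awaits a fixed mark $c$.

Suppose that $b_t\neq v$ at such a late time. Then $b_t$ properly extends $v$. So
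does $a_{t+1}$, because $v$ is not collapsed. Thus $b_{t+1}\leq a_{t+1}<v$, and in
particular $b_{t+1}\neq v$. By induction $|a_{t'}|>h$ for all $t'>t$, which
contradicts the choice of $h$. Hence $b_t=v$ and $a_t=v$ for almost all $t$. At
these times $c\notin C_t$, as otherwise $x_{t+1}$ would be offered $\new(v)<v$.
\end{proof}

\subsection{Inessential Sets}\label{sec:iness}

If an accepting set is not essential, then all its subsets are accepting. A single
breakpoint construction \cite{MH84} handles all these sets together. We omit it if
there are none.

Let $R$ be the set of states that $\mathcal A$ can reach on the input read so far.
The component stores an inessential accepting set $A$ and a set $S\subseteq R$,
initially $S=Q_0$. On each letter it replaces $S$ by the set of successors of $S$
under transitions whose marks are contained in $A$. If this set is empty, it
\emph{resets}: it replaces $A$ by the next inessential accepting set in a fixed
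cyclic order, and $S$ by the new set $R$.

\begin{lemma}\label{lem:iness}
If there are finitely many resets on a word, then the word is in $L(\mathcal A)$.
If some run on a word has an inessential accepting limit set, then there are
finitely many resets.
\end{lemma}

\begin{proof}
After the last reset, König's lemma gives a run whose limit set is contained in the
final set $A$, and is therefore accepting. Conversely, let a run have the
inessential accepting limit set $A$. With infinitely many resets, one of them would
select $A$ after the run has seen its last mark outside $A$. From then on $S$ would
contain the state of the run, and there would be no further reset.
\end{proof}

\subsection{Product Construction}

\paragraph{Standard Construction.}
One could keep an $A$-forest on all of $R$ for every $A\in\Ess$. This is correct by
the lemmas above, but the resulting bound has a factor of about $n^n$ for each
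essential set. In the running example it is $n^{5n}2^{O(n)}$.

\paragraph{Refined Construction.}
Lemma~\ref{lem:settle} says more than the standard product uses. Consider a run
with limit set $A$. In the forest for a larger set $A'$, either some address is
successful and nothing is left to do, or the run settles at a node that awaits a
mark outside $A$. This holds for all larger sets simultaneously. It is therefore
enough to search for the run within classes of states that agree in all larger
forests, and only in those classes where no mark of $A$ is awaited.

\begin{definition}[Labelling]\label{def:labelling}
Let $R\subseteq Q$. Suppose that for all $A\in\Ess$ and $x\in R$ we are given a
label $L_A(x)$, which is either $\bot$ or a pair of an address and a mark of $A$.
The \emph{$A$-context} of $x$ is the tuple
\[\gamma_A(x)=\bigl(L_{A'}(x)\bigr)_{A'\in\Ess,\;A'\supsetneq A}.\]
An $A$-context $\gamma$ is \emph{open} if none of the marks that occur in it
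belongs to $A$. Its \emph{cell} is $Z_{A,\gamma}=\{x\in R\mid\gamma_A(x)=\gamma\}$.
We call $L=(L_A)_{A\in\Ess}$ a \emph{labelling} of $R$ if, for all $A$ and
$\gamma$:
\begin{itemize}
\item if $\gamma$ is not open, then $L_A(x)=\bot$ for all $x\in Z_{A,\gamma}$;
\item if $\gamma$ is open, then there is an $A$-forest $(\lambda,\kappa)$ on
$Z_{A,\gamma}$ with $L_A(x)=(\lambda(x),\kappa(\lambda(x)))$ for all
$x\in Z_{A,\gamma}$.
\end{itemize}
The sets in $\Act(x)=\{A\in\Ess\mid L_A(x)\neq\bot\}$ are \emph{active} at $x$.
\end{definition}

A labelling determines the forest on the cell of every open context. In the running
example, $\{1,2,3\}$ is active at every state. If the node that hosts $x$ in this
forest awaits $3$, then the other sets active at $x$ are $\{1\}$ and $\{2\}$. If it
awaits $2$, then they are $\{1,3\}$ and exactly one of $\{1\}$ and $\{3\}$.

\begin{definition}[Refined Product]
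A state of the deterministic automaton $\mathcal D(\mathcal A)$ consists of a set
$R\subseteq Q$, a labelling $L$ of $R$, and a state of the component of
Section~\ref{sec:iness}. On a letter $\sigma$, that component moves as described,
and $R$ is replaced by its set $R'$ of $\sigma$-successors.

The new labels $L'_A$ are computed in order of decreasing $|A|$. When $A$ is
processed, the new cells $Z'_{A,\gamma}\subseteq R'$ are already known. If $\gamma$
is not open, their states get the label $\bot$. If $\gamma$ is open, their labels
are read off the update of the forest on $Z_{A,\gamma}$ with the edges
\[\{(x,C,y)\mid(x,\sigma,C,y)\in\Delta,\ x\in Z_{A,\gamma},\
y\in Z'_{A,\gamma},\ C\subseteq A\}.\]
Initially $R=Q_0$, with an arbitrary labelling. A run is accepting if there are
finitely many resets, or if for some $A$ and some open $A$-context $\gamma$ an
address $v$ is successful in the sequence of forests for $(A,\gamma)$.
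\end{definition}

This is a Rabin condition. There is one pair for the resets. For each triple
$(A,\gamma,v)$ there is a pair $\Fin(E)\wedge\Inf(F)$, where $E$ contains the
transitions in which $v$ is not stable and $F$ those in which $v$ is green. Only
finitely many triples occur, since every forest has at most $n$ nodes.

\begin{theorem}\label{thm:correct}
$L(\mathcal D(\mathcal A))=L(\mathcal A)$.
\end{theorem}

\begin{proof}
Suppose that an address is successful for $(A,\gamma)$. Lemma~\ref{lem:sound} gives
a path that sees all marks of $A$ infinitely often and no other marks. It starts in
a state of the current set $R$, so it is the tail of an accepting run. Together
with Lemma~\ref{lem:iness} this shows
$L(\mathcal D(\mathcal A))\subseteq L(\mathcal A)$.

Conversely, let $x_0,x_1,\dots$ be the states of an accepting run with limit set
$A$. By Lemma~\ref{lem:iness} we may assume $A\in\Ess$. Let $L^t$ be the labelling
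at time $t$, and suppose that no address is successful for any pair of a set and a
context. We claim that for every $A'\in\Ess$ with $A'\supseteq A$, the label
$L^t_{A'}(x_t)$ is eventually constant, and is either $\bot$ or has a mark outside
$A$.

We use induction on decreasing $|A'|$. By the induction hypothesis, the
$A'$-context of $x_t$ is eventually a constant $\gamma$. If $\gamma$ is not open,
the label is $\bot$. If $\gamma$ is open, then a tail of the run is a path for the
forests of $(A',\gamma)$, since the run eventually sees only marks in
$A\subseteq A'$. By Lemma~\ref{lem:settle} the label is eventually a constant
$(v,c)$, where the run sees $c$ only finitely often. So $c\notin A$, which proves
the claim.

By the claim for the sets $A'\supsetneq A$, the $A$-context of $x_t$ is eventually
open. Then $L^t_A(x_t)$ has a mark of $A$. This contradicts the claim for $A'=A$.
\end{proof}

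\subsection{Number of States}

The width enters through the following observation.

\begin{lemma}\label{lem:chains}
For every labelling of $R$ and every $x\in R$, the family $\Act(x)$ can be
partitioned into at most $w$ chains. In particular, $|\Act(x)|\leq wk$.
\end{lemma}

\begin{proof}
We show that every antichain in $\Act(x)$ is independent. Let $U$ be the union of
pairwise incomparable sets $A_1,\dots,A_s\in\Act(x)$ with $s\geq2$, and suppose
that $U$ is accepting. Then $U\in\Ess$, and $U$ properly contains each $A_i$. There
is a set $U'\supseteq U$ in $\Ess$ such that $L_{U'}(x)$ has a mark $c\in U$. If $U$
is active at $x$, take $U'=U$. Otherwise $U'$ exists because the $U$-context of $x$
is not open. Now $c\in A_i$ for some $i$, and $U'\supsetneq A_i$. So the
$A_i$-context of $x$ is not open, which contradicts $A_i\in\Act(x)$.

Thus antichains in $\Act(x)$ have at most $w$ members. By Dilworth's theorem
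\cite{Dilworth50}, a finite partial order with this property can be partitioned
into at most $w$ chains. A chain of non-empty subsets of $M$ has at most $k$
members.
\end{proof}

For an $A$-forest $(\lambda,\kappa)$ on $Z$, let $H(x)$ be the set of states hosted
by the same node as $x$. The \emph{weight} of the forest is
\[\prod_{x\in Z}\frac{|H(x)|}{(4k+1)\,|Z|}.\]

\begin{lemma}\label{lem:weight}
The weights of all $A$-forests on a set $Z$ sum to at most $1$.
\end{lemma}

\begin{proof}
This is clear for $Z=\emptyset$, so let $z=|Z|\geq1$. Fix a shape with $m$ nodes,
the awaited marks, and the numbers $z_1,\dots,z_m\geq1$ of states hosted by the
nodes. The forests with these data have total weight
\[(4k+1)^{-z}\binom{z}{z_1,\dots,z_m}\prod_{i=1}^m\Bigl(\frac{z_i}{z}\Bigr)^{z_i}
\;\leq\;(4k+1)^{-z},\]
by the multinomial expansion of $(z_1/z+\dots+z_m/z)^z=1$. The number of shapes is
the $m$-th Catalan number, which is at most $4^m$. So the number of choices for the
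data is at most
\[\sum_{m=1}^z(4k)^m\binom{z-1}{m-1}=4k\,(4k+1)^{z-1}\leq(4k+1)^z.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:size}
$\mathcal D(\mathcal A)$ has at most $2^k\,3^n\,((4k+1)^k\,n)^{wn}$ states.
\end{theorem}

\begin{proof}
There are at most $2^k3^n$ choices for $R$ together with the component of
Section~\ref{sec:iness}. Fix $R$, and define the weight of a labelling as the
product of the weights of its forests. A labelling is built by choosing its forests
one after another in order of decreasing $|A|$, each on a cell that is determined
by the earlier choices. By Lemma~\ref{lem:weight}, the weights of all labellings of
$R$ therefore sum to at most $1$. It suffices to show that each of them has weight
at least $((4k+1)^kn)^{-wn}$.

For $A\in\Act(x)$, let $Z_A(x)$ be the cell of $\gamma_A(x)$, and let $H_A(x)$ be
the set of all $y\in Z_A(x)$ with $L_A(y)=L_A(x)$. The weight of the labelling is
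\[\prod_{x\in R}\ \prod_{A\in\Act(x)}\frac{|H_A(x)|}{(4k+1)\,|Z_A(x)|}.\]
If $A\subsetneq A'$, then the $A$-context of a state includes both its $A'$-context
and its label for $A'$. For a chain $A_1\supsetneq\dots\supsetneq A_s$ in $\Act(x)$
we thus have
\[Q\supseteq Z_{A_1}(x)\supseteq H_{A_1}(x)\supseteq Z_{A_2}(x)\supseteq\dots
\supseteq H_{A_s}(x)\ni x.\]
Hence $\prod_{i=1}^s|H_{A_i}(x)|/|Z_{A_i}(x)|\geq1/n$. As $s\leq k$, the chain
contributes a factor of at least $((4k+1)^kn)^{-1}$ to the weight. By
Lemma~\ref{lem:chains}, at most $w$ chains are needed for each $x\in R$.
\end{proof}

\subsection{Size of the Acceptance Condition}

The Rabin condition of $\mathcal D(\mathcal A)$ can have exponentially many pairs,
but only few of them are relevant in each state. Emerson-Lei acceptance can exploit
this without additional states. The encoding follows the idea of superimposed codes
\cite{KS64}.

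\begin{lemma}\label{lem:compress}
Let a deterministic TELA have $N$ states and the condition
$\bigvee_{a\in I}(\Fin(E_a)\wedge\Inf(F_a))$, and let $r\geq1$. Suppose that every
state $q$ has a set $\Lambda(q)\subseteq I$ of size at most $r$ such that all
transitions leaving $q$ lie in $E_a$ for all $a\notin\Lambda(q)$. Then, after
changing the marks, a condition with $O(r^2\log^2(2rN))$ atoms accepts the same
runs.
\end{lemma}

\begin{proof}
Indices that lie in no $\Lambda(q)$ can be dropped, so $|I|\leq rN$. Say that
$h\colon I\to\{1,\dots,2r\}$ \emph{isolates} a pair $(q,a)$ of a state and an index
if $h(a)\neq h(a')$ for all $a'\in\Lambda(q)\setminus\{a\}$. A random $h$ isolates
a given pair with probability at least $1/2$. Let $d=\lfloor\log(rN^2)\rfloor+1$.
By the union bound there are $h_1,\dots,h_d$ such that every pair is isolated by
one of them. Call the $2rd$ sets $K_{i,y}=h_i^{-1}(y)$ \emph{buckets}.

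For a transition $e$ with source $q_e$, let
$S(e)=\{a\mid e\notin E_a\}\subseteq\Lambda(q_e)$. For buckets $K$ and $K'$ define
\begin{align*}
G_K&=\{e\mid S(e)\cap K=\{a\}\text{ for some }a\text{ with }e\in F_a\},\\
P_{K,K'}&=\{e\mid S(e)\cap K\cap K'=\emptyset\}.
\end{align*}
The new condition has $2rd(2rd+1)$ atoms:
\[\bigvee_K\Bigl(\Inf(G_K)\wedge\bigwedge_{i=1}^d\bigvee_{y=1}^{2r}
\Fin(P_{K,K_{i,y}})\Bigr).\]

Let $X$ be the set of transitions that a run takes infinitely often. Suppose that
the pair $a$ is satisfied. Then $a\in S(e)$ for all $e\in X$, and there is
$f\in X\cap F_a$. Choose $h_j$ that isolates $(q_f,a)$, and let $K=K_{j,h_j(a)}$.
Then $f\in G_K$, and for each $i$ the choice $y=h_i(a)$ satisfies the inner
disjunction.

Conversely, suppose that the disjunct for $K$ holds. Take $f\in X\cap G_K$, and let
$S(f)\cap K=\{a\}$, so that $f\in F_a$. For each $i$, the transition $f$ lies in
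$P_{K,K_{i,y}}$ for all $y\neq h_i(a)$. So the inner disjunction is satisfied by
$y=h_i(a)$. Now let $e\in X$, and choose $h_i$ that isolates $(q_e,a)$. The set
$S(e)$ meets $K_{i,h_i(a)}$, and it can do so only in $a$. Thus $e\notin E_a$, and
the pair $a$ is satisfied.
\end{proof}

For a state $q$ of $\mathcal D(\mathcal A)$, let $\Lambda(q)$ contain the pair for
the resets and the pairs for the nodes of the forests of $q$. Every node hosts a
state, so Lemma~\ref{lem:chains} gives $|\Lambda(q)|\leq wkn+1$. By
Theorem~\ref{thm:size}, $\log N$ is polynomial in $n$, $k$ and $w$. Together with
Theorem~\ref{thm:correct}, this proves part~1 of Theorem~\ref{thm:main}.

\section{Succinctness}

We now show that every member of an independent family costs a factor of almost
$n^n$. Assume $w\geq1$, let $\{A_1,\dots,A_w\}$ be independent, and choose a
rejecting set $B_i\subseteq A_i$ for each $i$. Let
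$\mathcal B=\{B_1,\dots,B_w\}$ and $g=|\mathcal B|\leq w$.

\begin{definition}
Let $m\geq2$ and $b\geq1$. The automaton $\mathcal A_{m,b}$ has the condition
$\alpha$ and $gm+b$ states: the \emph{anchors}
$(B,t)\in\mathcal B\times\mathbb Z_m$, which are initial, and the \emph{relays}
$j\in\mathbb Z_b$. Its letters are $\rho$, $\tau$, $\#$, and $\lin_i$, $\lout_i$
for $1\leq i\leq w$. It has the following transitions.
\begin{itemize}
\item On every letter, the anchor $(B,t)$ has a transition with the marks $B$. It
leads to $(B,t+1)$ on $\rho$, and to $(B,t)$ otherwise.
\item On every letter except $\#$, the relay $j$ has a transition without marks. It
leads to $j+1$ on $\tau$, and to $j$ otherwise.
\item There is a transition from $(B_i,0)$ to the relay $0$ on $\lin_i$, and one
from the relay $0$ to $(B_i,0)$ on $\lout_i$. Both carry the marks $A_i$.
\end{itemize}
\end{definition}

For $0\leq t<m$ and $0\leq j<b$ define the words
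\[\lin(i,t,j)=\rho^{m-t}\tau^{b-j}\,\lin_i\,\rho^t\tau^j,\qquad
\lout(i,t,j)=\rho^{m-t}\tau^{b-j}\,\lout_i\,\rho^t\tau^j.\]
On both words every state has a path to itself, and there is exactly one further
path. It leads from $(B_i,t)$ to $j$ on the first word, and from $j$ to $(B_i,t)$
on the second. Its set of marks is $A_i$, because $B_i\subseteq A_i$.

Let $\Pi$ be the set of all maps
$\pi\colon\{1,\dots,w\}\times\mathbb Z_b\to\{0,\dots,m-2\}$. For $\pi\in\Pi$ let
\[u_\pi=\prod_{i,j}\lin(i,\pi(i,j),j),\qquad
v_\pi=\Bigl(\prod_{i,j}\lout(i,\pi(i,j)+1,j)\Bigr)\,\#,\]
with the factors in any fixed order. A word $u_\pi v_{\pi'}$ is a \emph{block}, and
it is \emph{matched} if $\pi=\pi'$. Relays can be entered only during $u_\pi$ and
left only during $v_{\pi'}$, and they cannot read $\#$. Hence the paths that read
this block from an anchor are exactly the following.
\begin{itemize}
\item A \emph{stay} leads from $(B,t)$ to itself, with the marks $B$.
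\item For all $i$, $i'$ and $j$, a \emph{jump with indices $i,i'$} leads from
$(B_i,\pi(i,j))$ to $(B_{i'},\pi'(i',j)+1)$, with the marks $A_i\cup A_{i'}$.
\end{itemize}

\begin{lemma}\label{lem:matched}
$\mathcal A_{m,b}$ rejects every infinite concatenation of matched blocks.
\end{lemma}

\begin{proof}
A run with finitely many jumps has a limit set in $\mathcal B$, which is rejecting.
For any other run, let $J\neq\emptyset$ be the set of indices that occur in
infinitely many of its jumps. The stays that follow a jump with indices $i,i'$ have
the marks $B_{i'}\subseteq A_{i'}$, so the limit set is $\bigcup_{i\in J}A_i$. If
$|J|=1$, then almost every jump increases the second component of the anchor by one
within $\{0,\dots,m-1\}$, which is impossible. So $|J|\geq2$, and the limit set is
rejecting by independence.
\end{proof}

\begin{lemma}\label{lem:mismatch}
Let $\pi(i,j)>\pi'(i,j)$ for some $i$ and $j$. Then $\mathcal A_{m,b}$ accepts every
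infinite concatenation of blocks in which $u_\pi v_{\pi'}$ and every matched block
occur infinitely often.
\end{lemma}

\begin{proof}
Let $t=\pi(i,j)$ and $t'=\pi'(i,j)+1\leq t$. We use only stays and jumps with
indices $i,i$. Start in $(B_i,t)$, wait for the block $u_\pi v_{\pi'}$, and jump to
$(B_i,t')$. For $s=t',\dots,t-1$ in turn, wait for the matched block of the constant
map with value $s$, and jump from $(B_i,s)$ to $(B_i,s+1)$. Repeating this forever
gives a run with limit set $A_i$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every TELA for the complement of $L(\mathcal A_{m,b})$ has at least $(m-1)^{wb}$
states.
\end{theorem}

\begin{proof}
Let $z$ be the concatenation of all matched blocks. By Lemma~\ref{lem:matched}, a
TELA for the complement has an accepting run on $z^\omega$. Let $X$ be the set of
transitions that this run takes infinitely often. For each $\pi\in\Pi$ choose a
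state $q_\pi$ that the run visits infinitely often between $u_\pi$ and $v_\pi$.

Suppose that $q_\pi=q_{\pi'}$ for some $\pi\neq\pi'$. By symmetry we may assume
$\pi(i,j)>\pi'(i,j)$ for some $i$ and $j$. Choose a segment of the run that starts
in this state just before $v_{\pi'}$, ends in this state just after $u_\pi$, reads
a complete copy of $z$, and uses exactly the transitions in $X$. Follow the run up
to this segment, and then repeat the segment forever. The new run has the same
limit set as the old one, so it is accepting. Its word is a concatenation of blocks
in which every matched block occurs infinitely often, and $u_\pi v_{\pi'}$ occurs
wherever two copies of the segment meet. By Lemma~\ref{lem:mismatch} this word is
in $L(\mathcal A_{m,b})$, a contradiction. So the $|\Pi|=(m-1)^{wb}$ states $q_\pi$
are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
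For fixed $\alpha$, part~1 gives $\log\Det_\alpha(n)\leq wn\log n+O(n)$. The lower
bounds are trivial for $w=0$, so let $w\geq1$. For large $n$ take
$m=\lfloor n/(w\log n)\rfloor$ and $b=n-gm\geq n-n/\log n$. Then
Theorem~\ref{thm:lower} gives
\[\log\Cmp_\alpha(n)\geq w\Bigl(n-\frac n{\log n}\Bigr)
\bigl(\log n-\log\log n-O(1)\bigr)=wn\log n-O(n\log\log n).\]
If $\emptyset$ is rejecting, choose $B_i=\emptyset$ for all $i$, so that $g=1$. For
$n\geq4$ take $m=\lceil n/2\rceil+1$ and $b=\lfloor n/2\rfloor-1$. Then
$m-1\geq\sqrt n$ and $b\geq n/5$, so $(m-1)^{wb}\geq n^{wn/10}$.
\end{proof}

Parts 1 and 3 are uniform in $\alpha$. They therefore also apply when the condition
grows with the automaton.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal C$ be a family of conditions that all reject the empty set, and let
$k_\alpha$ be the number of marks of $\alpha$. The following are equivalent, where
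each polynomial may depend only on $\mathcal C$.
\begin{enumerate}
\item $\Det_\alpha(n)\leq2^{\mathrm{poly}(n,k_\alpha)}$ for all
$\alpha\in\mathcal C$ and all $n$.
\item $\Cmp_\alpha(n)\leq2^{\mathrm{poly}(n,k_\alpha)}$ for all
$\alpha\in\mathcal C$ and all $n$.
\item Every $\alpha\in\mathcal C$ has width at most $\mathrm{poly}(k_\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 of Theorem~\ref{thm:main} gives $3\Rightarrow1\Rightarrow2$. Part~3 with
$n=4$ gives $2\Rightarrow3$.
\end{proof}

\section{Evaluation on Families of Conditions}\label{sec:eval}

We now compute or bound the width of several conditions and compare it with the
cost of splitting them. Let $\mathsf{cov}(\alpha)$ be the least number of
union-closed families whose union is the family of accepting sets. Two members of
an independent family cannot lie in the same one of these families. Hence
\[w\leq\mathsf{cov}(\alpha).\]
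The accepting sets of a conjunction of atoms are closed under union, and so are
those of a Streett condition. Any way of writing $\alpha$ as a disjunction of such
conditions thus has at least $\mathsf{cov}(\alpha)$ disjuncts.
Table~\ref{tab:width} collects the results.

\begin{table}[htbp]
\centering
\caption{For a fixed condition of width $w$, determinisation and complementation
take $n^{(w+o(1))n}$ states.}
\label{tab:width}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
Condition & Width $w$\\\hline
accepting sets closed under subsets, e.g.\ co-Büchi & $0$\\
all other generalised Büchi, parity and Streett conditions & $1$\\
(generalised) Rabin with $p$ pairs over distinct marks & $p$\\
alternating conditions $\alpha_{\mathrm R,j}$ and $\alpha_{\mathrm S,j}$ &
at most $\lceil j/2\rceil+1$\\
$\alpha_G$ for a triangle-free graph $G$ with at least one edge & $2$\\
worst condition with $k$ marks & $\binom{k}{\lfloor k/2\rfloor}$
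\end{tabular}
\end{table}

\subsection{Classical Conditions}

The width is $0$ exactly if no set is essential, that is, if the accepting sets are
closed under subsets. These are therefore precisely the conditions that can be
determinised with $2^{O(n)}$ states. Generalised Büchi, parity and Streett
conditions are closed under union and have width at most $1$.

Consider a generalised Rabin condition with $p$ pairs, each consisting of one
$\Fin$ atom and at least one $\Inf$ atom, with all marks distinct. Then
$\mathsf{cov}(\alpha)\leq p$. Let $A_i$ contain the $\Inf$ marks of the $i$-th pair
and the $\Fin$ marks of all other pairs. Each $A_i$ is accepting, $\emptyset$ is
rejecting, and a union of two or more of the $A_i$ contains all $\Fin$ marks. So
$w=p$.

\subsection{General Conditions}

Müller and Sickert \cite{MS17} illustrate the succinctness of Emerson-Lei
acceptance with two alternating patterns. Read as acceptance conditions, they are
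\begin{align*}
\alpha_{\mathrm R,0}&=\Fin(a_0)\wedge\Inf(b_0),&
\alpha_{\mathrm R,j+1}&=(\Fin(a_{j+1})\wedge\Inf(b_{j+1}))\vee\alpha_{\mathrm S,j},\\
\alpha_{\mathrm S,0}&=\Fin(a_0)\vee\Inf(b_0),&
\alpha_{\mathrm S,j+1}&=(\Fin(a_{j+1})\vee\Inf(b_{j+1}))\wedge\alpha_{\mathrm R,j}.
\end{align*}
Their disjunctive normal forms have $\Omega(2^{j/2})$ terms \cite{MS17}. However,
both base conditions are closed under union. A disjunction with a Rabin pair
increases $\mathsf{cov}$ by at most one. A conjunction with a Streett pair does not
increase it, since an intersection of union-closed families is union-closed. So the
width is at most $\lceil j/2\rceil+1$, and $\mathcal D(\mathcal A)$ has
$2^{\mathrm{poly}(n,j)}$ states.

In this example a well-chosen split into Streett conditions would also help. In
general, no such split comes close to the width.

\begin{lemma}
For every $s$ there is a condition of width $2$ with $\mathsf{cov}(\alpha)\geq s$.
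\end{lemma}

\begin{proof}
There is a triangle-free graph $G$ with chromatic number at least $\max(s,2)$
\cite{Mycielski55}. Take its vertices as marks, and let $\alpha_G$ reject exactly
$\emptyset$ and the edges of $G$. The running example is this condition for a path
with three vertices. If two distinct accepting sets have a rejecting union, then
they are the singletons of two adjacent vertices. As $G$ has an edge but no
triangle, $w=2$. The singletons in a union-closed family of accepting sets belong
to pairwise non-adjacent vertices. So $\mathsf{cov}(\alpha_G)$ is at least the
chromatic number of $G$.
\end{proof}

Finally, we determine the worst case for a given number of marks.

\begin{corollary}
For fixed $k\geq1$, determinising or complementing TELAs with $n$ states and $k$
marks takes $n^{(W+o(1))n}$ states in the worst case, where
$W=\binom{k}{\lfloor k/2\rfloor}$.
\end{corollary}

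\begin{proof}
By Sperner's theorem \cite{Sperner28}, an antichain of subsets of $M$ has at most
$W$ members. So every condition has width at most $W$. For the condition that
accepts exactly the sets of size $\lceil k/2\rceil$, the $W$ accepting sets form an
independent family. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For every fixed Emerson-Lei condition, determinisation and complementation take
$n^{(w+o(1))n}$ states, where $w$ is the width of the condition. The same object
explains both bounds. An independent family lets the input store one rank per member
in almost every state. Conversely, the sets that our construction keeps active at a
state split into at most $w$ chains, and along a chain the forests refine each
other, so that together they cost only one rank.

Three questions remain open. First, our bounds differ by a factor
$2^{O(n\log\log n)}$, and a saving of Emerson-Lei over Rabin targets within this
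factor is not excluded. Second, for conditions that accept the empty set, our lower
bound needs $n$ to be large compared with $w$, so
Corollary~\ref{cor:dichotomy} does not cover them. Third, parity targets are more
expensive already for Büchi automata \cite{SV14}, and their exponent must be
described by a different invariant. We have not implemented the construction. Since
it only stores the forests of non-empty cells, it can be explored on the fly, and
it would be interesting to compare it with the methods of \cite{JJBK21} on automata
obtained from LTL.

\end{document}
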